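# A closed-form Bayes factor attains the minimax boundary for nonnested model selection when the model dimension grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Maruyama [*Bernoulli* **22** (2016) 2080–2100] compare two nonnested linear models by a closed-form Bayes factor based on a beta-prime mixture of $g$-priors. When a model dimension is proportional to $n$, their Bayes factor can be inconsistent even though the models are a fixed distance apart. We show that another member of the same closed-form family has no such inconsistency region, provided only that the residual degrees of freedom diverge. We then let the distances tend to zero and give a necessary and sufficient condition for the existence of a uniformly consistent selection rule. The two critical rates are explicit functions of the dimensions and the principal angles of the models, and the Bayes factor attains this pair of rates. For a balanced family of critical separations, it also attains the exact limit of the minimax error over all rules.

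## 1. Introduction

Let $\mathbf Y$ be a vector of $n$ responses, and consider two regression models
$$
M_i:\ \mathbf Y=\mathbf 1_n\alpha+\mathbf X_i\boldsymbol\beta_i+\boldsymbol\varepsilon,
\qquad
M_j:\ \mathbf Y=\mathbf 1_n\alpha+\mathbf X_j\boldsymbol\beta_j+\boldsymbol\varepsilon,
\tag{1.1}
$$
where $\boldsymbol\varepsilon\sim N(\mathbf 0,\sigma^2\mathbf I_n)$ and $\sigma^2$ is unknown. The design matrices have centered, linearly independent columns, $i$ and $j$ in number, with $1\le i\le j$. The subscripts also serve as labels, so the models may differ when $i=j$. All quantities may depend on $n$. Earlier work distinguishes three cases:

- Scenario 1. Both dimensions are $O(n^c)$ for some $c<1$.
- Scenario 2. $i=O(n^c)$ for some $c<1$, and $n/j\to r>1$.
- Scenario 3. $n/j\to r$ and $n/i\to s$, with $1<r\le s$.

For nested models, Moreno, Girón and Casella [8] and Wang and Sun [16] find that the intrinsic Bayes factor and a beta-prime Bayes factor, respectively, fail on a set of fixed alternatives when $j$ is of order $n$. Moreno, Serrano-Pérez and Torres-Ruiz [9] recently obtain such sets for several other priors. In a nested ANOVA problem, Berger, Ghosh and Mukhopadhyay [2] show that scale mixtures with full support avoid this failure. Mukhopadhyay [10] allows the distance between models to vanish slowly, for dimensions $O(n^c)$ with $c<1$.

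For nonnested models, Girón et al. [4] treat the intrinsic Bayes factor in Scenarios 1 and 2. The work closest to ours is that of Wang and Maruyama [15], whose Theorems 3–5 cover all three scenarios. In Scenarios 2 and 3, their condition for consistency under $M_j$ is that a limiting pseudo-distance exceed a threshold. Unless $r=s$, this threshold grows without bound with the total signal. They leave the effect of the hyperparameter $b$ of the beta-prime prior to later study.

In this paper, we give $b$ the same value in every model and replace the three scenarios by the single assumption
$$
n-j\to\infty. \tag{1.2}
$$
We prove that the thresholds then disappear (Theorem 2 and Corollary 1). We determine how fast the pseudo-distances may vanish before every selection rule fails, and show that the Bayes factor attains these rates (Theorem 3). We also find an exact minimax constant and show that the Bayes factor attains it (Theorem 4). For nested hypotheses, separation rates and constants are classical; see Ingster and Suslina [5] and Baraud [1]. We use their method of bounding the minimax risk by a Bayes risk. To our knowledge, the results for nonnested models are new.

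Section 2 describes the Bayes factor and Section 3 states the main results. Section 4 applies them to ANOVA models, and Section 5 discusses their limits. The longer proofs are collected in the Appendix.

## 2. Bayes factor

For $k\in\{i,j\}$, put $d_k=n-k-1$, and let $R_k^2$ be the coefficient of determination of $M_k$. Let $M_0$ be the model with the intercept only. We use $p(\alpha,\sigma^2)\propto1/\sigma^2$ and the prior $\boldsymbol\beta_k\mid\sigma^2,g\sim N(\mathbf 0,g\sigma^2(\mathbf X_k'\mathbf X_k)^{-1})$ of Zellner [17]. If $g$ has density $\pi_k$, then (Liang et al. [6])
$$
\operatorname{BF}[M_k:M_0]=\int_0^\infty(1+g)^{d_k/2}\{1+g(1-R_k^2)\}^{-(n-1)/2}\pi_k(g)\,dg. \tag{2.1}
$$
For a number $\nu\in(0,d_j)$, common to both models, we take the proper density
$$
\pi_k(g)=\frac{g^{\nu/2-1}(1+g)^{-d_k/2}}{B(\nu/2,(d_k-\nu)/2)},\qquad g>0. \tag{2.2}
$$

**Theorem 1.** *Under (2.2), the Bayes factor of $M_j$ against $M_i$ is*
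$$
\operatorname{BF}_\nu[M_j:M_i]=\frac{\Gamma(d_j/2)\,\Gamma((d_i-\nu)/2)}{\Gamma(d_i/2)\,\Gamma((d_j-\nu)/2)}\left(\frac{1-R_i^2}{1-R_j^2}\right)^{\nu/2}. \tag{2.3}
$$

**Proof.** The powers of $1+g$ in (2.1) cancel. Rescaling $g$ by $1-R_k^2$ gives
$$
\operatorname{BF}[M_k:M_0]=(1-R_k^2)^{-\nu/2}\,\frac{B(\nu/2,(n-1-\nu)/2)}{B(\nu/2,(d_k-\nu)/2)}.
$$
Now divide the expression for $k=j$ by that for $k=i$. $\square$

This formula is not new. The density (2.2) is the beta-prime density proportional to $g^b(1+g)^{-a-b-2}$, with $b=\nu/2-1$ and with the constraint $a+b+2=d_k/2$ of Maruyama and George [7]. Wang and Maruyama [15] meet the constraint by fixing $a$ and letting $b$ vary with the model. We do the opposite. Expression (2.3) also equals the fractional Bayes factor of O'Hagan [11] with training fraction $1-\nu/n$. De Santis and Spezzaferri [3] study the consistency of fractional Bayes factors for nested linear models.

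The reason for a common $b$ is as follows. With a common $a$, the Bayes factor contains the total sum of squares to the power $-(j-i)/2$. A strong effect shared by both models therefore counts against the larger one. This is the conditional Lindley paradox of Som, Hans and MacEachern [12]. In (2.3), the total sum of squares cancels.

## 3. Bayes factor consistency for nonnested linear models

Assumption (1.2) is in force from now on. The Bayes factor is *consistent under $M_j$* if it tends to infinity in probability when $M_j$ is true. It is *consistent under $M_i$* if it tends to zero in probability when $M_i$ is true.

Let $\mathbf H_k$ be the orthogonal projection onto the column space $V_k$ of $\mathbf X_k$. Write
$$
\mathbf Q_k=\mathbf I_n-n^{-1}\mathbf 1_n\mathbf 1_n'-\mathbf H_k,\qquad
S_k=\frac{\mathbf Y'\mathbf Q_k\mathbf Y}{d_k},\qquad T=\log\frac{S_i}{S_j}.
$$
With $\boldsymbol\mu=E\mathbf Y$, the pseudo-distances used in [4, 15] are
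$$
\delta_{ji}=\frac{\|\mathbf Q_i\boldsymbol\mu\|^2}{n\sigma^2}\quad\text{under }M_j,\qquad
\delta_{ij}=\frac{\|\mathbf Q_j\boldsymbol\mu\|^2}{n\sigma^2}\quad\text{under }M_i.
$$
We do not require them to converge. Put $\Delta=n\delta_{ji}/d_i$ under $M_j$ and $\Delta=n\delta_{ij}/d_j$ under $M_i$. In both cases, let $\ell=\log(1+\Delta)$.

Let $\pi/2\ge\theta_1\ge\dots\ge\theta_i\ge0$ be the principal angles between $V_i$ and $V_j$, and define
$$
u=\sum_{l\le i}\sin^2\theta_l=i-\operatorname{tr}(\mathbf H_i\mathbf H_j),\qquad m=j-i,
$$
$$
h=\frac{m}{d_id_j},\qquad \omega^2=\frac{2u+m}{d_id_j}.
$$
The models are nonnested exactly when $u>0$. The number $2u+m$ is the squared Frobenius norm $\|\mathbf H_i-\mathbf H_j\|_F^2$. Since $\operatorname{tr}(\mathbf Q_i\mathbf Q_j)=d_j-u\ge0$, we have
$$
u\le d_j,\qquad h\le\omega^2\le 2/d_j\to0. \tag{3.1}
$$

We need two lemmas. The first shows that (2.3) is a shifted and rescaled form of the criterion of Theil [13], which prefers the smaller residual mean square.

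**Lemma 1.** *If $0<\nu\le d_j/2$, then $\log\operatorname{BF}_\nu[M_j:M_i]=\frac\nu2(T-\gamma)$, where $\gamma$ is nonrandom and*
$$
\frac{\nu h}{2}\le\gamma\le\frac{\nu h}{2(1-\nu/d_j)}+8h.
$$

**Lemma 2.** *Consider any sequence of true parameters. Take the upper sign under $M_j$ and the lower sign under $M_i$.*

(i) *We have $\pm T=\ell+O_p\big(\omega+\sqrt{\ell/d_j}\big)$.*

(ii) *If $2u+m\to\infty$, then $d_j\omega\to\infty$. If also $\Delta=O(\omega)$, then $(\pm T-\Delta)/\omega\to N(0,2)$ in distribution.*

Our first result gives conditions for consistency in which the total signal plays no part.

**Theorem 2.** *Let $1\le\nu\le d_j/2$.*

(a) *The Bayes factor (2.3) is consistent under $M_i$ if $(\ell+\nu h)/(\omega+1/\nu)\to\infty$.*

(b) *It is consistent under $M_j$ if $\ell/(\omega+1/\nu+\nu h)\to\infty$.*

**Corollary 1.** *Let $\nu\to\infty$ and $\nu=o(n-j)$.*

(a) *The Bayes factor (2.3) is consistent under $M_i$ if $\liminf\delta_{ij}>0$, and under $M_j$ if $\liminf\delta_{ji}>0$.*

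(b) *If $\liminf m/n>0$ and $\nu/\sqrt{n-j}\to\infty$, it is consistent under $M_i$ with no condition on $\delta_{ij}$.*

(c) *If $\limsup j/n<1$ and $\nu=\sqrt n$, the conditions in (a) can be weakened to $\sqrt n\,\delta_{ij}\to\infty$ and $\sqrt n\,\delta_{ji}\to\infty$, respectively.*

Thus the conclusion that [15] obtains in Scenario 1 holds for (2.3) in all three scenarios, and even when $j/n\to1$. For $\nu=\sqrt n$ or $\nu=n^{3/4}$, the prior of a model does not depend on its competitor.

We next ask how small the pseudo-distances may be. Let $\Theta_i(t)$ be the set of parameters $(\alpha,\boldsymbol\beta_i,\sigma^2)$ of $M_i$ with $\delta_{ij}\ge t$. Define $\Theta_j(t)$ in the same way by $\delta_{ji}\ge t$. A selection rule is a function $\varphi(\mathbf Y)\in[0,1]$, the probability of choosing $M_j$. For sequences $t_i,t_j\ge0$, its risk is
$$
\mathcal R(\varphi)=\sup_{\Theta_i(t_i)}E\varphi+\sup_{\Theta_j(t_j)}E(1-\varphi).
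$$
A Bayes factor is *uniformly consistent* on these sets if it is consistent along every sequence of parameters taken from either set. Define
$$
\rho_i=\frac{\sqrt{1+u}}{n},\qquad
\rho_j=\frac1n\sqrt{(1+u+m)\,\frac{d_i}{d_j}}. \tag{3.2}
$$

**Theorem 3.** *Let $M_i$ and $M_j$ be nonnested, and put $w=n\rho_j/d_i$.*

(a) *Suppose that $t_i/\rho_i\to\infty$ and $t_j/\rho_j\to\infty$. Then (2.3) is uniformly consistent on $\Theta_i(t_i)$ and $\Theta_j(t_j)$ for*
$$
\nu=\min\{d_j/2,\ L/w\},\qquad L^2=\min\{t_i/\rho_i,\ t_j/\rho_j,\ 1/w\}.
$$
*If $m=O(1+u)$, one may instead take $\nu=\min\{d_j/2,1/w\}$, which does not involve $t_i$ or $t_j$.*

(b) *Rules with $\mathcal R(\varphi)\to0$ exist if and only if*
$$
\max\{t_i/\rho_i,\ t_j/\rho_j\}\to\infty. \tag{3.3}
$$

In particular, at separations $(C_n\rho_i,C_n\rho_j)$, the Bayes factor succeeds whenever $C_n\to\infty$, and otherwise no procedure succeeds. Table 1 compares this result with the earlier ones.

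**Table 1.** Conditions for consistency under $M_j$. A star denotes a limit, and $\delta_{j0}$ is the pseudo-distance to $M_0$. The last column uses $\nu$ from Theorem 3(a).

| Scenario | Intrinsic Bayes factor [4] | Common $a$ [15] | Bayes factor (2.3) |
|---|---|---|---|
| 1 | $\delta_{ji}^*>0$ | $\delta_{ji}^*>0$ | $n\delta_{ji}/\sqrt{1+u+m}\to\infty$ |
| 2 | $\delta_{ji}^*>\dfrac{r+\delta_{j0}^*}{(1+r)^{1-1/r}}-1$ | $\delta_{ji}^*>[r(1+\delta_{j0}^*)]^{1/r}-1$ | $\sqrt n\,\delta_{ji}\to\infty$ |
| 3 | not treated | $\Big(1+\dfrac{\delta_{ji}^*}{1-1/s}\Big)^{1-1/s}>\dfrac{r^{1/r}}{s^{1/s}}(1+\delta_{j0}^*)^{1/r-1/s}$ | $n\delta_{ji}/\sqrt{1+u+m}\to\infty$ |

Our last theorem concerns separations at which errors cannot be avoided. There, comparing (2.3) with 1 is asymptotically the best possible rule. Nested models are allowed, and $\Phi$ denotes the standard normal distribution function.

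**Theorem 4.** *Suppose that $2u+m\to\infty$ and $\nu\omega\to\tau\in(0,\infty)$. Let*
$$
t_i=\frac{\nu u}{nd_i},\qquad t_j=\frac{\nu(u+m)}{nd_j}, \tag{3.4}
$$
*and let $\varphi_\nu$ choose $M_j$ exactly when $\operatorname{BF}_\nu[M_j:M_i]>1$. Then*
$$
\lim_{n\to\infty}\mathcal R(\varphi_\nu)=\lim_{n\to\infty}\inf_\varphi\mathcal R(\varphi)=2\Phi\Big(-\frac{\tau}{2\sqrt2}\Big).
$$

For models of equal dimension with $u\to\infty$, this says that the minimax risk at the common separation $t_i=t_j=c\sqrt u/n$ tends to $2\Phi(-c/2)$.

Normality is not needed in Lemma 2(i), Theorem 2, Corollary 1 or Theorem 3(a). Their proofs use only that the errors are independent, with mean zero, common variance $\sigma^2$ and fourth moments at most $C\sigma^4$ for a fixed $C$.

## 4. Application

Consider a complete layout with factors $A$, $B$ and $C$ at $p$, $2$ and $4$ levels. There is one observation per cell, so $n=8p$, and we let $p\to\infty$. Under $M_i$, the mean is an arbitrary function of the levels of $A$ and $B$. Under $M_j$, it is an arbitrary function of the levels of $A$ and $C$. This is Scenario 3 with $r=2$ and $s=4$, and the condition of [15] in Table 1 reads
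$$
\delta_{ji}^*>\tfrac34\{(1+\delta_{j0}^*)^{1/3}-1\}.
$$
If a large main effect of $A$, which belongs to both models, makes $\delta_{j0}^*=7$, then $\delta_{ji}^*>3/4$ is required. By Corollary 1(c), the Bayes factor (2.3) needs only $\sqrt p\,\delta_{ji}\to\infty$, whatever the effect of $A$.

The contrasts of $B$ within the levels of $A$ are orthogonal to $V_j$. Hence $u=p$, $m=2p$, $d_i=6p$ and $d_j=4p$, and Theorem 3 shows that the rate $p^{-1/2}$ is optimal. By Theorem 4, the choice $\nu=\tau\sqrt{6p}$ is asymptotically minimax for $t_i=\tau/(8\sqrt{6p})$ and $t_j=9\tau/(16\sqrt{6p})$.

A second example shows that the dimensions alone do not determine the rate. Let $M_i$ be a one-way model with $p$ groups of fixed size $r\ge2$. Obtain $M_j$ by choosing $q\ge1$ disjoint pairs of groups and exchanging one unit between the two groups of each pair. Each exchange produces one nonzero principal angle, with cosine $1-2/r$. Thus $m=0$ and $u=4q(r-1)/r^2$, and both rates in (3.2) are of order $\sqrt q/n$. As $q$ varies, the optimal rate ranges from $1/n$ to $1/\sqrt n$, while both dimensions stay equal to $p-1$.

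## 5. Concluding remarks

The inconsistency regions in [15] at positive pseudo-distances come from the way the hyperparameters vary across models. They can be removed without leaving the closed-form family. What remains is the boundary (3.3), which applies to every procedure.

This improvement has a price. For $\nu\to\infty$ with $\nu=o(d_j)$, the prior (2.2) concentrates near $g=\nu/d_k$ and is not diffuse. At a fixed pseudo-distance, with $\limsup j/n<1$, the log Bayes factor grows like $\nu$ rather than $n$. Theorem 2 also gives no consistency under the smaller of two nested models when $j-i$ is bounded. A conventional prior is preferable for that problem.

Two questions remain. When only one ratio in (3.3) diverges, our consistent rule compares residual mean squares with a moving threshold, and we have not represented it as a Bayes factor with proper priors on the coefficients. Also, we have found the exact minimax constant only for separations in the proportion (3.4).

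## Appendix

By the singular value decomposition, there are orthonormal bases $\mathbf e_1,\dots,\mathbf e_i$ of $V_i$ and $\mathbf f_1,\dots,\mathbf f_j$ of $V_j$ such that $\mathbf e_l'\mathbf f_l=\cos\theta_l$ and $\mathbf e_l'\mathbf f_{l'}=0$ for $l\ne l'$. Set $\theta_l=\pi/2$ for $i<l\le j$. Then
$$
\Big\|\mathbf Q_j\sum_{l\le i}x_l\mathbf e_l\Big\|^2=\sum_{l\le i}x_l^2\sin^2\theta_l,\qquad
\Big\|\mathbf Q_i\sum_{l\le j}x_l\mathbf f_l\Big\|^2=\sum_{l\le j}x_l^2\sin^2\theta_l. \tag{A.1}
$$
Throughout, $Z_1,Z_2,\dots$ are independent standard normal variables.

**Proof of Lemma 1.** Let $\psi=(\log\Gamma)'$. The function $v\mapsto\log\Gamma(v/2)-\log\Gamma((v-\nu)/2)$ has derivative $\frac14\int_0^\nu\psi'((v-x)/2)\,dx$. Also $(1-R_i^2)/(1-R_j^2)=d_iS_i/(d_jS_j)$. Hence the identity in the lemma holds with
$$
\gamma=\frac1\nu\int_0^\nu\!\int_{d_j}^{d_i}\Big\{\frac12\psi'\Big(\frac{v-x}2\Big)-\frac1v\Big\}\,dv\,dx.
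$$
From $\psi'(y)=\sum_{l\ge0}(y+l)^{-2}$ we get $1/y\le\psi'(y)\le1/y+1/y^2$. In the range of integration, $v-x\ge(1-\nu/d_j)v\ge v/2$. The integrand therefore lies between
$$
\frac{x}{v^2}\qquad\text{and}\qquad\frac1{v^2}\Big(\frac{x}{1-\nu/d_j}+8\Big).
$$
Since $\int_{d_j}^{d_i}v^{-2}\,dv=h$, the bounds follow. $\square$

**Proof of Lemma 2.** By scaling, assume $\sigma=1$. Put $\mathbf A=\mathbf Q_i/d_i-\mathbf Q_j/d_j$ and $\xi=\boldsymbol\varepsilon'\mathbf A\boldsymbol\varepsilon$. Then $\operatorname{tr}\mathbf A=0$, the eigenvalues of $\mathbf A$ lie in $[-1/d_j,1/d_i]$, and
$$
\|\mathbf A\|_F^2=\frac1{d_i}+\frac1{d_j}-\frac{2(d_j-u)}{d_id_j}=\omega^2.
$$
For any symmetric $\mathbf B$,
$$
\operatorname{Var}(\boldsymbol\varepsilon'\mathbf B\boldsymbol\varepsilon)=\sum_l(E\varepsilon_l^4-1)B_{ll}^2+2\sum_{l\ne l'}B_{ll'}^2=O(\|\mathbf B\|_F^2).
$$
Thus $\xi=O_p(\omega)$, and the residual mean square of the true model is $1+O_p(d_j^{-1/2})$. Expanding the quadratic forms gives
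$$
S_i-S_j=\xi\pm(\Delta+\zeta),\qquad E\zeta=0,\qquad \operatorname{Var}\zeta\le4\Delta/d_j, \tag{A.2}
$$
where $\zeta=2\boldsymbol\mu'\mathbf Q_i\boldsymbol\varepsilon/d_i$ under $M_j$ and $\zeta=2\boldsymbol\mu'\mathbf Q_j\boldsymbol\varepsilon/d_j$ under $M_i$.

(i) Let $S$ be the residual mean square of the true model. By (A.2),
$$
\pm T=\ell+\log(1+W),\qquad W=\frac{\pm\xi+\zeta-\Delta(S-1)}{(1+\Delta)S}.
$$
Put $x=\Delta/(1+\Delta)$, so that $x\le\min\{1,\ell\}$. Both $\zeta/(1+\Delta)$ and $x(S-1)$ are $O_p(\sqrt{x/d_j})$. Hence $W=o_p(1)$ and
$$
\pm T=\ell\pm\frac{\xi}{1+\Delta}(1+o_p(1))+O_p\big(\sqrt{\ell/d_j}\big). \tag{A.3}
$$
This proves (i).

(ii) We have
$$
(d_j\omega)^{-2}=\frac{d_j+m}{(2u+m)d_j}\le\frac1{2u+m}+\frac1{d_j}\to0.
$$
The variable $\xi$ is distributed as $\sum_l a_l(Z_l^2-1)$, where $\sum_l a_l^2=\omega^2$ and $\max_l|a_l|\le1/d_j=o(\omega)$. Lyapunov's theorem gives
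$$
\xi/\omega\to N(0,2). \tag{A.4}
$$
If $\Delta=O(\omega)$, then $\ell=\Delta+o(\omega)$ and $\sqrt{\ell/d_j}=o(\omega)$. The claim follows from (A.3). $\square$

**Proof of Theorem 2.** (a) Let $G=\ell+\gamma$. Lemma 1 gives $G\ge(\ell+\nu h)/2$, so $\omega=o(G)$ and $\nu G\to\infty$. Also $\sqrt{\ell/d_j}\le\sqrt{G/\nu}=o(G)$. By Lemmas 1 and 2(i),
$$
\log\operatorname{BF}_\nu[M_j:M_i]=-\tfrac12\nu G(1+o_p(1))\to-\infty.
$$

(b) Lemma 1 gives $0\le\gamma\le9\nu h=o(\ell)$. Moreover, $\omega=o(\ell)$, $\nu\ell\to\infty$ and $\sqrt{\ell/d_j}\le\sqrt{\ell/\nu}=o(\ell)$. Hence
$$
\log\operatorname{BF}_\nu[M_j:M_i]=\tfrac12\nu\ell(1+o_p(1))\to\infty.\qquad\square
$$

**Proof of Corollary 1.** If $\delta$ is the pseudo-distance from the true model to the other one, then $\ell\ge\log(1+\delta)$. By (3.1), $\omega+1/\nu+\nu h$ tends to zero in (a) and is $O(n^{-1/2})$ in (c). In (b), $hd_j$ is bounded away from zero, so $\nu h/\omega\to\infty$ and $\nu^2h\to\infty$. Theorem 2 applies in each case. $\square$

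**Proof of Theorem 3.** We have $w^2=(1+u+m)/(d_id_j)$. From $(1+m)d_j\ge d_i$ and $u+m\le d_i$, it follows that
$$
1/d_j\le w\to0,\qquad \omega\le\sqrt2\,w,\qquad h\le w^2. \tag{A.5}
$$
We shall use $\log(1+x)\ge x/2$ for $0\le x\le1$.

(a) Here $L\to\infty$ and $L^2w\le1$. For large $n$, (A.5) gives $\nu\ge1$, $\omega+1/\nu\le4w$ and $\nu h\le Lw$. On $\Theta_j(t_j)$ we have $\Delta\ge L^2w$, so $\ell\ge L^2w/2$ and Theorem 2(b) applies.

On $\Theta_i(t_i)$ we have $\Delta\ge L^2\sqrt{1+u}/d_j$. There are three cases.

- If $\nu=d_j/2$, then $1/d_j\ge w/(2L)$, so $\Delta\ge Lw/2$.
- If $m\le1+u$, then $w\le\sqrt{2(1+u)}/d_j$, so again $\Delta\ge Lw/2$.
- Otherwise $\nu=L/w$ and $h\ge w^2/2$, so $\nu h\ge Lw/2$.

In every case $\ell+\nu h\ge Lw/4$, and Theorem 2(a) applies.

Now let $m=O(1+u)$ and $\nu=\min\{d_j/2,1/w\}$. Then $\omega+1/\nu+\nu h=O(w)$ and $w=O(\sqrt{1+u}/d_j)$. On both sets $\Delta/w\to\infty$, hence $\ell/w\to\infty$, and Theorem 2 applies again.

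(b) *Sufficiency.* Split the sample sizes according to which ratio in (3.3) is larger. It is then enough to treat the following two cases.

Suppose first that $t_j/\rho_j\to\infty$. Put $L^2=\min\{t_j/\rho_j,1/w\}$, and choose $M_j$ when $T>Lw$. Along any sequence in $M_i$, Lemma 2(i) and (A.5) give $T=-\ell+O_p(w+\sqrt{\ell w})$. Since $K\sqrt{\ell w}-\ell\le K^2w/4$ for all $K$, we obtain $P(T>Lw)\to0$. Along any sequence in $\Theta_j(t_j)$, we have $\ell\ge L^2w/2$ and $T=\ell(1+o_p(1))$, so $P(T>Lw)\to1$.

Suppose next that $t_i/\rho_i\to\infty$. Enlarge $M_i$ to a model $M_i^+$ by adding the regressors $\mathbf f_{i+1},\dots,\mathbf f_j$. The models $M_i^+$ and $M_j$ both have dimension $j$. Their principal angles are $\theta_1,\dots,\theta_i$ and $m$ zeros. For this pair, both rates in (3.2) therefore equal $\rho_i$. Apply the preceding rule with $M_i^+$ in the role of the larger model. Its error tends to zero uniformly on all of $M_j$, and on the part of $M_i^+$ at pseudo-distance at least $t_i$ from $M_j$. The latter set contains $\Theta_i(t_i)$.

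*Necessity.* Suppose that (3.3) fails. Pass to a subsequence on which $t_i=O(\rho_i)$, $t_j=O(\rho_j)$, and each of $u$ and $m$ either is bounded or tends to infinity. Since $u\le d_j$, we have $n^2\rho_j^2\le1+u+3m+m^2/d_j$. Thus, for a constant $C$,
$$
nt_i\le C(1+\sqrt u),\qquad nt_j\le C\big(1+\sqrt u+\sqrt m+m/\sqrt{d_j}\big). \tag{A.6}
$$
For a large constant $K$, define
$$
(z,c)=\begin{cases}(K/\sqrt u,\ 0),&u\to\infty,\\ (0,\ K/\sin\theta_1),&u\text{ bounded},\end{cases}
\qquad
(\kappa,v)=\begin{cases}(K/\sqrt{d_j},\ K/\sqrt m),&m\to\infty,\\ (0,\ 0),&m\text{ bounded}.\end{cases}
$$
Here $\sin\theta_1>0$ because the models are nonnested. Put $x=\kappa+(1+\kappa)z$, and consider the priors
$$
\begin{aligned}
M_i:&\quad\sigma^2=1+\kappa,&&\boldsymbol\mu=c\,\mathbf e_1+\sigma\sqrt z\sum_{l\le i}Z_l\mathbf e_l,\\
M_j:&\quad\sigma^2=1,&&\boldsymbol\mu=c\,\mathbf f_1+\sqrt x\sum_{l\le i}Z_l\mathbf f_l+\sqrt{\kappa+v}\sum_{i<l\le j}Z_l\mathbf f_l.
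\end{aligned}
$$

We first check their separations, using (A.1). The sum $\sum_{l\le i}Z_l^2\sin^2\theta_l$ has mean $u$ and variance at most $2u$. Under the first prior, $n\delta_{ij}$ is therefore $K\sqrt u(1+o_p(1))$ if $u\to\infty$. It is $K^2/(1+\kappa)$ if $u$ is bounded. Under the second prior, $n\delta_{ji}$ is a sum of nonnegative terms indexed by $l$, and the following hold.

- If $u\to\infty$, the terms with $l\le i$ contribute at least $K\sqrt u(1+o_p(1))$.
- If $m\to\infty$, the terms with $l>i$ contribute $K(\sqrt m+m/\sqrt{d_j})(1+o_p(1))$.
- If $u$ and $m$ are both bounded, the sum equals $K^2$.

By (A.6), we can fix $K$ so large that the priors give probability tending to one to $\Theta_i(t_i)$ and $\Theta_j(t_j)$, respectively.

Let $\widetilde{\mathbf H}$ be the projection onto the span of $\mathbf f_1,\dots,\mathbf f_i$. The two marginal laws $P_i$ and $P_j$ of $\mathbf Y$ are normal, with covariance matrices
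$$
\boldsymbol\Sigma_i=(1+\kappa)(\mathbf I_n+z\mathbf H_i),\qquad
\boldsymbol\Sigma_j=\mathbf I_n+x\widetilde{\mathbf H}+(\kappa+v)(\mathbf H_j-\widetilde{\mathbf H}).
$$
Their difference is
$$
\mathbf D=\boldsymbol\Sigma_j-\boldsymbol\Sigma_i=(1+\kappa)z(\widetilde{\mathbf H}-\mathbf H_i)-\kappa(\mathbf I_n-\mathbf H_j)+v(\mathbf H_j-\widetilde{\mathbf H}).
$$
Consequently,
$$
\|\mathbf D\|_F\le(1+\kappa)z\sqrt{2u}+\kappa\sqrt{d_j+1}+v\sqrt m=O(1).
$$
The difference of the means is $\mathbf b=c(\mathbf f_1-\mathbf e_1)$, and $\|\mathbf b\|^2=2c^2(1-\cos\theta_1)\le2K^2$. All eigenvalues of $\boldsymbol\Sigma_i$ and $\boldsymbol\Sigma_j$ are at least 1. The Kullback–Leibler divergences therefore satisfy
$$
\begin{aligned}
\operatorname{KL}(P_i,P_j)+\operatorname{KL}(P_j,P_i)
&=\tfrac12\operatorname{tr}(\boldsymbol\Sigma_i^{-1}\mathbf D\boldsymbol\Sigma_j^{-1}\mathbf D)+\tfrac12\mathbf b'(\boldsymbol\Sigma_i^{-1}+\boldsymbol\Sigma_j^{-1})\mathbf b\\
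&\le\tfrac12\|\mathbf D\|_F^2+\|\mathbf b\|^2=O(1).
\end{aligned}
$$
The Bretagnolle–Huber inequality [14, Lemma 2.6] states that $\int\min(dP_i,dP_j)\ge\frac12\exp\{-\operatorname{KL}(P_i,P_j)\}$. Hence, uniformly over all rules,
$$
\mathcal R(\varphi)\ge\int\varphi\,dP_i+\int(1-\varphi)\,dP_j-o(1)\ge\tfrac12e^{-\operatorname{KL}(P_i,P_j)}-o(1).
$$
The right side stays away from zero along the subsequence. $\square$

**Proof of Theorem 4.** By (3.1) and Lemma 2(ii), $\nu\to\infty$ and $\nu/d_j\to0$. Since $h\le\omega^2$, Lemma 1 gives $\gamma=\nu h/2+o(\omega)=O(\omega)$.

*Upper bound.* The rule $\varphi_\nu$ chooses $M_j$ when $T>\gamma$. On $\Theta_j(t_j)$ we have $\Delta\ge\nu(u+m)/(d_id_j)$, and on $\Theta_i(t_i)$ we have $\Delta\ge\nu u/(d_id_j)$. With the sign convention of Lemma 2, both cases give
$$
\Delta\mp\gamma\ge\tfrac12\nu\omega^2+o(\omega)=(\tau/2+o(1))\,\omega.
$$
Take any sequence of parameters in either set, and any subsequence on which $\Delta/\omega$ converges in $[0,\infty]$. If the limit is finite, Lemma 2(ii) bounds the error probability by $\Phi(-\tau/(2\sqrt2))+o(1)$. If it is infinite, then $\ell/\omega\to\infty$ and $\ell d_j\to\infty$. Lemma 2(i) then gives $\pm T=\ell(1+o_p(1))$, so the error probability tends to zero. Therefore
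$$
\limsup\mathcal R(\varphi_\nu)\le2\Phi\big(-\tau/(2\sqrt2)\big).
$$

*Lower bound.* It suffices to consider subsequences on which $u/(2u+m)$ has a limit $q$. Fix $\eta>0$, and put
$$
\lambda=(1+\eta)\nu,\qquad \tau'=(1+\eta)\tau,\qquad g_k=\lambda/d_k\to0.
$$
Under $M_k$, take $\sigma^2=1/(1+g_k)$ and $\boldsymbol\mu\sim N(\mathbf 0,\sigma^2g_k(\mathbf I_n-\mathbf Q_k))$. The marginal law $P_k$ of $\mathbf Y$ is then $N(\mathbf 0,(\mathbf I_n+g_k\mathbf Q_k)^{-1})$. Its density is proportional to $\exp\{-(\|\mathbf Y\|^2+\lambda S_k)/2\}$. Thus $dP_j/dP_i$ is an increasing function of $S_i-S_j$.

By (A.1), under the prior on $M_k$,
$$
\Delta=\frac{\lambda U_k}{d_id_j},\qquad U_k=\sum_{l\le k}Z_l^2\sin^2\theta_l.
$$
Here $EU_i=u$, $EU_j=u+m$ and $\operatorname{Var}U_k\le2EU_k$. Hence $\Delta/\omega=\lambda\omega U_k/(2u+m)$ tends in probability to $\tau'q$ for $M_i$ and to $\tau'(1-q)$ for $M_j$.

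Apply (A.2) conditionally on $\boldsymbol\mu$. Since $d_j\omega\to\infty$, we have $\zeta=o_p(\omega)$. Together with (A.4) and $\sigma^2\to1$, this gives
$$
\frac{S_i-S_j}{\omega}\to
\begin{cases}N(-\tau'q,\ 2)&\text{under }P_i,\\ N(\tau'(1-q),\ 2)&\text{under }P_j.\end{cases}
$$
By the Neyman–Pearson lemma, a threshold rule in $S_i-S_j$ minimizes the sum of the errors under $P_i$ and $P_j$. The distribution functions above converge uniformly, because their limits are continuous. It follows that
$$
\inf_\varphi\Big\{\int\varphi\,dP_i+\int(1-\varphi)\,dP_j\Big\}\to2\Phi\Big(-\frac{\tau'}{2\sqrt2}\Big). \tag{A.7}
$$

It remains to place the priors on the separated sets. The prior on $M_j$ misses $\Theta_j(t_j)$ only when $U_j<(u+m)/(1+\eta)$. The probability of this event tends to zero, since $u+m\to\infty$. If $u=0$, the prior on $M_i$ is already supported on $\Theta_i(t_i)$.

If $u>0$, a modification is needed, because $u$ need not diverge. Write $\mathbf e_l'\boldsymbol\mu=\sigma\sqrt{g_i}\,Z_l$, and replace $\boldsymbol\mu$ by
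$$
\boldsymbol\mu+\sigma g_i^{1/4}\operatorname{sign}(Z_1)\,\mathbf e_1.
$$
Each conditional law of $\mathbf Y$ moves by at most $g_i^{1/4}$ in total variation. The same is then true of $P_i$, so (A.7) is unchanged. By (A.1), the new mean satisfies $n\delta_{ij}\ge g_iU_i+\sqrt{g_i}\sin^2\theta_1$, whereas $nt_i=g_iu/(1+\eta)$. Put $\eta'=\eta/(1+\eta)$. Since $\operatorname{Var}U_i\le2u\sin^2\theta_1$, Chebyshev's inequality and $(x+y)^2\ge4xy$ give
$$
P(\delta_{ij}<t_i)\le\frac{2u\sin^2\theta_1}{(\eta'u+g_i^{-1/2}\sin^2\theta_1)^2}\le\frac{\sqrt{g_i}}{2\eta'}\to0.
$$
Both priors now give probability tending to one to the required sets. By (A.7),
$$
\liminf\,\inf_\varphi\mathcal R(\varphi)\ge2\Phi\big(-\tau'/(2\sqrt2)\big).
$$
Letting $\eta\downarrow0$ gives a lower bound equal to the upper bound. $\square$

## References

[1] Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.

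[2] Berger, J.O., Ghosh, J.K. and Mukhopadhyay, N. (2003). Approximations and consistency of Bayes factors as model dimension grows. *J. Statist. Plann. Inference* **112** 241–258.

[3] De Santis, F. and Spezzaferri, F. (2001). Consistent fractional Bayes factor for nested normal linear models. *J. Statist. Plann. Inference* **97** 305–321.

[4] Girón, F.J., Moreno, E., Casella, G. and Martínez, M.L. (2010). Consistency of objective Bayes factors for nonnested linear models and increasing model dimension. *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat.* **104** 57–67.

[5] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer.

[6] Liang, F., Paulo, R., Molina, G., Clyde, M.A. and Berger, J.O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *J. Amer. Statist. Assoc.* **103** 410–423.

[7] Maruyama, Y. and George, E.I. (2011). Fully Bayes factors with a generalized $g$-prior. *Ann. Statist.* **39** 2740–2765.

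[8] Moreno, E., Girón, F.J. and Casella, G. (2010). Consistency of objective Bayes factors as the model dimension grows. *Ann. Statist.* **38** 1937–1952.

[9] Moreno, E., Serrano-Pérez, J.J. and Torres-Ruiz, F. (2025). Consistency of Bayes factors for linear models. arXiv:2505.11705.

[10] Mukhopadhyay, M. (2015). A mixture of $g$-priors for variable selection when the number of regressors grows with the sample size. arXiv:1504.03796.

[11] O'Hagan, A. (1995). Fractional Bayes factors for model comparison. *J. Roy. Statist. Soc. Ser. B* **57** 99–138.

[12] Som, A., Hans, C.M. and MacEachern, S.N. (2014). Block hyper-$g$ priors in Bayesian regression. arXiv:1406.6419.

[13] Theil, H. (1961). *Economic Forecasts and Policy*, 2nd ed. Amsterdam: North-Holland.

[14] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

[15] Wang, M. and Maruyama, Y. (2016). Consistency of Bayes factor for nonnested model selection when the model dimension grows. *Bernoulli* **22** 2080–2100.

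[16] Wang, M. and Sun, X. (2014). Bayes factor consistency for nested linear models with a growing number of parameters. *J. Statist. Plann. Inference* **147** 95–105.

[17] Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques* 233–243. Amsterdam: North-Holland.
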